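# EXCHANGEABLY WEIGHTED BOOTSTRAPS OF THE EMPIRICAL PROCESS ALONG ARBITRARY ERGODIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

We determine the countable, pointwise bounded function classes with bounded means, on a standard Borel space, for which the exchangeably weighted bootstrap process converges to a Brownian bridge along almost every path of every stationary ergodic sequence with a given marginal law. No mixing is assumed. They are exactly the classes for which this convergence holds for all deterministic data obeying countably many laws of large numbers, and a finite-sample Gaussian inequality characterizes them. Stochastic boundedness alone is equivalent to a distribution-free inequality after a square-integrable change of density. Uniform entropy conditions are therefore necessary, up to the endpoint exponent. Some universal Donsker classes fail the limit theorem. More generally, a nonnegative, symmetric, lower semicontinuous statistic tends to zero along all ergodic sequences with a given marginal only when this is a deterministic consequence of Birkhoff's theorem.

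*Key words and phrases.* Bootstrap, exchangeability, empirical process, ergodic sequence, change of density.

## 1. Introduction

This article asks how much of the bootstrap central limit theorem survives when the observations are not independent. Let $X_1,X_2,\dots$ take values in a space $\mathbf X$ and have common law $P$, and let $\mathbb P_n$ be the empirical measure of the first $n$. Given exchangeable weights $W_{n1},\dots,W_{nn}$ with sum $n$ and a class of functions $\mathcal F$, consider

$$\hat{\mathbb X}_n\equiv\frac1{\sqrt n}\sum_{j=1}^n(W_{nj}-1)\,\delta_{X_j}\tag{1.1}$$

as a random element of $l^\infty(\mathcal F)$. Multinomial weights give Efron's bootstrap. Write $G_P$ for the $P$-Brownian bridge and $c^2$ for the limiting variance of the weights. For iid data and multinomial weights, Giné and Zinn (1990) proved that

$$\hat{\mathbb X}_n\Rightarrow cG_P\quad\text{for almost every data sequence}\tag{1.2}$$

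if and only if $\mathcal F$ is $P$-Donsker and has a square-integrable envelope. Præstgaard and Wellner (1993) extended the sufficiency to exchangeable weights under an $L_{2,1}$ bound and a tail condition.

In (1.2) the data are fixed and only the weights are random. In many applications the weights are in fact the real source of randomness. They may indicate a sample drawn from a population, or the treated units in an experiment, or they may be regression errors. The $X_j$ then describe a population or a design, and there is seldom a reason to think them independent. For a single function this does not matter, since the ergodic theorem and Hájek's (1961) permutation limit theorem give (1.2). For general classes, however, the proofs use independence, through an inequality of Ledoux, Talagrand and Zinn [Ledoux and Talagrand (1988)] and, for exchangeable weights, the Hewitt–Savage law. So we ask: *for which classes does (1.2) hold for every stationary ergodic sequence with marginal $P$?*

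Earlier work gives sufficient conditions for related statements. Han (2024) treats permutation processes of deterministic populations under entropy conditions. Giné and Zinn (1991) and Sheehy and Wellner (1992) study classes that are Donsker uniformly in the underlying law. Arcones and Yu (1994), Doukhan, Massart and Rio (1995) and Deb and Mukherjee (2024) combine entropy conditions with mixing rates. Under ergodicity alone, Adams and Nobel (2010) proved the uniform law of large numbers for Vapnik–Chervonenkis (VC) classes, and van Handel (2013) proved it for bounded separable universal Glivenko–Cantelli classes. We know of no corresponding characterization at the level of the central limit theorem.

Theorem 2.1 gives one. It also shows that insensitivity to dependence is equivalent to continuity in the underlying law, the property on which Bickel and Freedman (1981) based their treatment of the bootstrap. Theorem 2.2 shows that stochastic boundedness along all ergodic sequences already forces an inequality valid for every sample. This gives a near converse to the uniform entropy theorem of Pollard (1982). Theorem 2.3 states the underlying principle for general symmetric statistics.

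Our results on (1.1) concern its law given the data. For dependent data $G_P$ is generally not the limit of $\sqrt n(\mathbb P_n-P)$, and we make no claim about that limit.

The main work lies in the necessity statements. Linear programming duality and a theorem of Komlós (1967) turn deterministic counterexamples into random samples with marginal law exactly $P$. This step is in the spirit of Kellerer's (1984) duality and of the change of density theorems of Nikishin (1970) and Maurey (1974). The samples are then inserted into one ergodic sequence by category arguments of the kind used by Parthasarathy (1961) and del Junco and Rosenblatt (1979). Deriving limit theorems from inequalities of type 2, as we do for sufficiency, goes back at least to Zinn (1977).

Throughout, $\mathbf X$ is a standard Borel space and $\mathcal F\subset L_2(P)$ is a countable class with $\sup_f|f(x)|<\infty$ for every $x$ and $\sup_f|Pf|<\infty$. We put $\|z\|_{\mathcal G}\equiv\sup_{f\in\mathcal G}|z(f)|$, $\|f\|_{Q,2}\equiv(Qf^2)^{1/2}$ and

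$$\mathcal F_\delta\equiv\{f-g:f,g\in\mathcal F,\ \|f-g\|_{P,2}<\delta\}.$$

For $x\in\mathbf X^n$, $Q_x$ is its empirical measure and $\hat{\mathbb X}_n^x$ is (1.1) computed from $x$. The variables $g_1,g_2,\dots$ are iid standard normal. Weak convergence, including conditional convergence in outer probability, is as in van der Vaart and Wellner (1996). Convergence to $cG_P$ includes the assertion that $G_P$ has a tight version.

## 2. Main results

The statements below are proved in Section 5. We assume the following about the weights.

- **W1.** $(W_{n1},\dots,W_{nn})$ is exchangeable, independent of the data, and has sum $n$.
- **W2.** $n^{-1}\sum_j(W_{nj}-1)^2\to c^2>0$ in probability.
- **W3.** $n^{-1/2}\max_j|W_{nj}-1|\to0$ in probability.

These follow from conditions A1–A5 of Præstgaard and Wellner (1993), by their Lemma 4.7. We need neither positivity nor an $L_{2,1}$ bound.

For a class $\mathcal G$, consider finite families of measurable functions $H_1,\dots,H_r:\mathbf X\to[0,\infty]$ such that

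$$E\Big\|\sum_{j=1}^ng_j\delta_{x_j}\Big\|_{\mathcal G}\le\max_{i\le r}\Big(\sum_{j=1}^nH_i(x_j)^2\Big)^{1/2}\quad\text{for all }n\text{ and all }x\in\mathbf X^n.\tag{2.1}$$

Let $\Gamma(\mathcal G)$ be the infimum of $\max_i\|H_i\|_{P,2}$ over all such families.

A *test function* is a measurable $h:\mathbf X\to[0,\infty]$ with $Ph<\infty$. The value $\infty$ serves to exclude null sets. Probability measures $P_n$ *obey* a family $\mathcal H$ of test functions if $P_nh\to Ph$ for each $h\in\mathcal H$.

An *ergodic system* is an invertible, ergodic, measure-preserving transformation $T$ of a nonatomic standard probability space. A *coding* of it is a sequence $X_j=\psi\circ T^j$, where $\psi$ has law $P$.

**THEOREM 2.1.** *The following are equivalent.*

(i) *For every stationary ergodic sequence with marginal $P$ and all weights satisfying W1–W3, $\hat{\mathbb X}_n\Rightarrow cG_P$ in $l^\infty(\mathcal F)$ almost surely.*

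(ii) *For some weights satisfying W1–W3 and some ergodic system, $\hat{\mathbb X}_n\Rightarrow cG_P$ in probability for every coding.*

(iii) *$\mathcal F$ is totally bounded in $L_2(P)$, and $\Gamma(\mathcal F_\delta)\to0$ as $\delta\to0$.*

(iv) *There is a countable family $\mathcal H$ of test functions such that $\hat{\mathbb X}_n^{x_n}\Rightarrow cG_P$ for all weights satisfying W1–W3 and all deterministic $x_n\in\mathbf X^n$ whose empirical measures obey $\mathcal H$.*

(v) *There is a countable family $\mathcal H$ of test functions such that, whenever $P_n$ obey $\mathcal H$ and $Y_{n1},\dots,Y_{nn}$ are iid from $P_n$,*
$$n^{-1/2}\sum_{j=1}^n(\delta_{Y_{nj}}-P_n)\Rightarrow G_P.$$

The system in (ii) may be a Bernoulli shift. Thus nothing is gained by assuming that the data are a stationary function of an iid sequence.

For stochastic boundedness, ergodic dependence is as bad as arbitrary dependence, and one function $H$ suffices.

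**THEOREM 2.2.** *The following are equivalent.*

(i) *For some weights satisfying W1–W3 and some ergodic system, $\|\hat{\mathbb X}_n\|_{\mathcal F}$ is bounded in probability for every coding.*

(ii) *For all weights satisfying W1–W3 and every triangular array of observations with marginal laws $P$, however dependent, $\|\hat{\mathbb X}_n\|_{\mathcal F}$ is bounded in probability.*

(iii) *There is a measurable $H:\mathbf X\to[0,\infty]$ with $PH^2<\infty$ such that*
$$E\Big\|\sum_{j=1}^ng_j\delta_{x_j}\Big\|_{\mathcal F}\le\Big(\sum_{j=1}^nH(x_j)^2\Big)^{1/2}\quad\text{for all }n\text{ and all }x\in\mathbf X^n.\tag{2.2}$$

*The conditions of Theorem 2.1 imply these.*

To compare these criteria with familiar ones, let $Q$ be a finitely supported measure and put

$$Z_Q\equiv\sum_xQ\{x\}^{1/2}g_x\delta_x,\qquad\gamma(Q,\mathcal G)\equiv E\|Z_Q\|_{\mathcal G}.$$

A uniformly bounded class $\mathcal G$ is *finitely uniformly pre-Gaussian* if $\sup_Q\gamma(Q,\mathcal G)<\infty$ and

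$$\omega(\tau)\equiv\sup_Q\gamma\big(Q,\{f-g:f,g\in\mathcal G,\ \|f-g\|_{Q,2}<\tau\}\big)\to0\quad\text{as }\tau\to0.$$

Here and below, $\sup_Q$ runs over finitely supported probability measures. Giné and Zinn (1991) showed that this property characterizes the uniform Donsker classes. For a positive envelope $H$ of $\mathcal F$, let $N_H(\varepsilon)$ be the supremum of the covering numbers $N(\varepsilon\|H\|_{Q,2},\mathcal F,L_2(Q))$ over such $Q$ with $QH^2<\infty$.

**COROLLARY 2.1.** (a) *If the conditions of Theorem 2.2 hold, then $\mathcal F$ has a positive envelope $H\in L_2(P)$ with $\log N_H(\varepsilon)=O(\varepsilon^{-2})$.*

(b) *If $\mathcal F$ has a positive envelope $H\in L_2(P)$ such that $\mathcal F/H$ is finitely uniformly pre-Gaussian on $\{H<\infty\}$, then the conditions of Theorem 2.1 hold. This is the case if $\int_0^1\sqrt{\log N_H(\varepsilon)}\,d\varepsilon<\infty$.*

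So uniform entropy with exponent 2 is necessary, and any smaller exponent is sufficient. Dudley (1987) obtained the same necessary exponent for classes that are Donsker under every law. In (a) only one marginal law is involved.

**COROLLARY 2.2.** *If $\mathcal F$ consists of indicators of sets, the conditions of Theorems 2.1 and 2.2 are all equivalent. They imply that there is a positive $D\in L_2(P)$ with*
$$\sum_{x\in S}D(x)^{-2}\le1\quad\text{for every finite shattered set }S.\tag{2.3}$$
*They hold if (2.3) is satisfied by some positive $D$ with $\int_0^\infty\sqrt{P(D>t)}\,dt<\infty$.*

A constant $D$ in (2.3) is the VC property. In particular, the class must be a VC class outside sets of arbitrarily small probability.

The passage from almost every ergodic path to every deterministic array is not special to the bootstrap. A *neighborhood* of $P$ is a set of probability measures of the form

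$$U=\{Q:|Qh_i-Ph_i|<\eta,\ i\le r\},$$

where $\eta>0$ and $h_1,\dots,h_r$ are test functions.

**THEOREM 2.3.** *Give $\mathbf X$ any Polish topology generating its $\sigma$-field. Let $\Phi_n:\mathbf X^n\to[0,\infty]$ be symmetric and lower semicontinuous, and put*
$$\Phi^*\equiv\inf_U\ \limsup_{n\to\infty}\ \sup\{\Phi_n(x):x\in\mathbf X^n,\ Q_x\in U\}.$$
*For every stationary ergodic sequence with marginal $P$,*
$$\limsup_{n\to\infty}\Phi_n(X_1,\dots,X_n)\le\Phi^*\quad\text{a.s.}$$
*Equality holds almost surely for a set of ergodic laws that is residual, for the weak topology, among the stationary laws with marginal $P$.*

*Consequently, $\Phi_n\to0$ almost surely along every such sequence if and only if there is a countable family $\mathcal H$ of test functions such that $\Phi_n(x_n)\to0$ whenever the $Q_{x_n}$ obey $\mathcal H$.*

The condition $\Phi^*=0$ is Hampel's (1971) continuity of a sequence of statistics, for our neighborhoods. Together with Lemma 4.3 below, the theorem also identifies $\Gamma(\mathcal F)$ as the largest almost sure value of $\limsup_n\gamma(\mathbb P_n,\mathcal F)$ over ergodic sequences with marginal $P$.

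## 3. Examples

The first example concerns the weights, the next three the class, and the last other statistics. Calculations are deferred to Section 5.

**EXAMPLE 3.1 (Sampling and regression).** Let $S$ be a simple random sample of size $s$ from the population $X_1,\dots,X_n$, where $s\wedge(n-s)\to\infty$. Put $p=s/n$. The weights
$$W_{nj}=1+\frac{1_{\{j\in S\}}-p}{\sqrt{p(1-p)}}$$
satisfy W1–W3 with $c=1$, and $\hat{\mathbb X}_n=\sqrt{s/(1-p)}\,(\mathbb P_S-\mathbb P_n)$. Hence condition (iii) of Theorem 2.1 is necessary and sufficient for the design-based Donsker theorem to hold for all ergodic populations with marginal $P$. Under (iii), any bootstrap of the sample $S$ with weights satisfying W1–W3 has the same limit in probability, up to its factor $c$.

Similarly, let $Y_j=\theta+e_j$, with iid errors of variance $c^2\in(0,\infty)$ that are independent of the covariates $X_j$. The residual process $n^{-1/2}\sum_j(Y_j-\bar Y_n)\delta_{X_j}$ is (1.1) with $W_{nj}=1+e_j-\bar e_n$, and the same criterion applies.

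**EXAMPLE 3.2 (Convex sets).** Let $P$ be uniform on the unit square, and take the convex polygons with rational vertices. This class is $P$-Donsker [Bolthausen (1978)], but it violates (2.3) for every $D\in L_2(P)$. For any weights satisfying W1–W3, some coding of a Bernoulli shift therefore makes $\|\hat{\mathbb X}_n\|_{\mathcal F}$ unbounded in probability.

**EXAMPLE 3.3 (A universal Donsker class).** Let $P$ be uniform on $[0,1)$. For $k\ge1$, call the dyadic intervals of lengths $2^{-k}$, $4^{-k}$ and $8^{-k}$ *blocks*, *groups* and *cells*. Let $\mathcal F^k$ consist of all functions
$$2^{-k}\sum_{\text{blocks }I}\ \sum_{\text{cells }C\subset J(I)}\pm1_C,$$
where $J(I)$ is any group in $I$ and the signs are arbitrary. The class $\{0\}\cup\bigcup_k\mathcal F^k$ is Donsker under every law and satisfies (2.2) with constant $H$. It nevertheless fails the conditions of Theorem 2.1. Thus van Handel's passage from all iid sequences to all ergodic sequences does not extend to the bootstrap limit theorem.

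**EXAMPLE 3.4 (Beyond uniform Donsker classes).** In the same notation, let $\mathcal E^k$ consist of the functions $2^{-k/2}\sum_{C\subset J}\pm1_C$, where $J$ is a single group. The class $\{0\}\cup\bigcup_k\mathcal E^k$ satisfies the conditions of Theorem 2.1, although no $H$ satisfies the hypothesis of Corollary 2.1(b).

TABLE 1. *Behavior of the bootstrap process.*

| Example | $P$-Donsker | Bounded for all ergodic data | Converges for all ergodic data |
|---|---|---|---|
| 3.2 | yes | no | no |
| 3.3 | yes | yes | no |
| 3.4 | yes | yes | yes |

**EXAMPLE 3.5 (Two further converses).** Theorem 2.3 gives the following, where "always" means almost surely for every stationary ergodic sequence with marginal $P$.

(a) $\|\mathbb P_n-P\|_{\mathcal F}\to0$ always if and only if all $L_1(P)$ bracketing numbers of $\mathcal F$ are finite. This is a counterpart, for one law, of van Handel's (2013) theorem.

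(b) Let $v\ge0$ be continuous on $\mathbf X^2$. Then $n^{-2}\sum_{i,j\le n}v(X_i,X_j)$ is always bounded if and only if $v(x,y)\le h(x)h(y)$ for some test function $h\ge1$. Such a product bound is a hypothesis of the strong law of Aaronson et al. (1996).

**REMARK 3.1.** Semicontinuity cannot be omitted from Theorem 2.3. Let $P$ be uniform on $[0,1)$, and let $\Phi_n$ indicate that $x_1+\dots+x_n$ is an integer while no nonempty proper subsum is. Along any sequence, $\Phi_n=1$ at most once. Completing $n-1$ iid points by a suitable last point, which is again uniform, shows that $\Phi^*=1$.

## 4. Tools and technical results

Fix a complete separable metric $d\le1$ generating the $\sigma$-field of $\mathbf X$. In all arguments about $\mathcal F$ we choose it so that every $f\in\mathcal F$ is continuous [Kechris (1995), Theorem 13.11]. Let $\rho$ be the associated Kantorovich distance. It metrizes weak convergence, and for $x,y\in\mathbf X^m$,

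$$\rho(Q_x,Q_y)=\min_\pi\frac1m\sum_{j=1}^md(x_{\pi(j)},y_j),\tag{4.1}$$

where $\pi$ ranges over permutations.

The first lemma is the key to all the necessity statements.

**LEMMA 4.1.** *Let $O_m\subset\mathbf X^m$, $m\ge1$, be open. Suppose that every neighborhood of $P$ contains measures $Q_x$ with $x\in O_m$ for arbitrarily large $m$. Then, for every $\eta\in(0,1)$ and $k\ge1$, there is a random sample $\xi$, of bounded random length $m(\xi)\ge k$, such that*
$$EQ_\xi=P,\qquad\Pr\big(\xi\in O_{m(\xi)},\ \rho(Q_\xi,P)<\eta\big)>1-\eta.$$

PROOF. Replace $O_m$ by $\{x\in O_m:\rho(Q_x,P)<\eta\}$ for $m\ge k$, and by the empty set for $m<k$. The hypotheses persist, because a $\rho$-ball about $P$ contains a neighborhood of $P$.

Let $\mathcal A_l$ be the finite partition generated by the first $l$ sets of a countable base. Let $\mathcal R_l$ be the finite family of rectangles $R=A_1\times\dots\times A_m\subset O_m$ with $m\le l$, $A_j\in\mathcal A_l$ and $P(A_j)>0$. Put $q_R(A)\equiv\#\{j:A_j=A\}/m$. Let $\lambda_l\le1$ be the value of the linear program

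$$\text{maximize }\sum_{R\in\mathcal R_l}t_R\quad\text{subject to}\quad t_R\ge0,\quad\sum_Rt_Rq_R(A)\le P(A)\quad(A\in\mathcal A_l).$$

By duality there is an $\mathcal A_l$-measurable $h_l\ge0$ with $Ph_l=\lambda_l$ such that $Q_xh_l\ge1$ whenever $x$ lies in a rectangle of $\mathcal R_l$.

Suppose that $\lambda_l\le1-\eta$ for all $l$. Komlós's theorem states that an $L_1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Let $h$ be such a limit for $(h_l)$. Set $h=\infty$ where convergence fails and on all null cells of all the $\mathcal A_l$. Fatou's lemma gives $Ph\le1-\eta$.

Let $x\in O_m$ satisfy $Q_xh<\infty$. Since $O_m$ is open, $x$ lies in a rectangle of $\mathcal R_l$ for all large $l$, so $Q_xh\ge1$. Hence the neighborhood $\{Q:|Qh-Ph|<\eta\}$ contains no $Q_x$ with $x\in\bigcup_mO_m$, a contradiction.

Therefore some $\lambda_l>1-\eta$. Take an optimal $(t_R)$. With probability $t_R$, draw $\xi$ from $\bigotimes_jP(\cdot\mid A_j)$. By the constraints, these draws contribute to $EQ_\xi$ a measure $P'\le P$ of mass $\lambda_l$. With the remaining probability, draw one point from the normalization of $P-P'$ and repeat it $k$ times. □

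Next we reduce neighborhoods to a convenient form.

**LEMMA 4.2.** *Given a neighborhood $U$ and $\tau>0$, there are a test function $h\ge1$ and a finite partition $\mathcal A$ of $\{h<\infty\}$ into sets of positive probability with the following properties. Here $Q$ denotes a finitely supported measure on $\{h<\infty\}$.*

(a) *If $Q(h1_A)=P(h1_A)$ for all $A\in\mathcal A$, then $|Q1-1|<\tau$ and $Q/Q1\in U$.*

(b) *Let $\Lambda\ge0$ be a nondecreasing functional on finitely supported measures with $\Lambda(sQ)=s\Lambda(Q)$ for $s>0$. If $\Lambda\le a$ on the finitely supported members of $U$, then*
$$\Lambda(Q)\le(1+\tau)\,a\,\max_{A\in\mathcal A}\frac{Q(h1_A)}{P(h1_A)}.$$

PROOF. Let $h_1,\dots,h_r$ define $U$, and put $h_0\equiv1$ and $h\equiv\sum_{i=0}^rh_i$. Partition $\{h<\infty\}$ into finitely many sets on which every $h_i/h$ oscillates by at most $\tau'$. Redefine $h=\infty$ on the null sets of this partition. For $Q$ as in (a), $|Qh_i-Ph_i|\le\tau'Ph$ for $0\le i\le r$. This proves (a) if $\tau'$ is small.

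For (b), let $Q\ne0$ and let $s$ be the maximum on the right. By adding one atom in each $A$, we can increase $Q/s$ to a measure as in (a). Its $\Lambda$-value is at most $(1+\tau)a$. □

From now on $\mathcal G$ is a countable, pointwise bounded class of $P$-integrable functions. We write $\limsup_{Q\to P}$ for $\inf_U\sup_{Q\in U}$, with $Q$ finitely supported. For a finitely supported probability measure, $G_Q=Z_Q-Z_Q(1)Q$. Put

$$b(\mathcal G)\equiv\limsup_{Q\to P}E\big(c\|G_Q\|_{\mathcal G}\wedge1\big).$$

By repetition of points, homogeneity and continuity in the masses, (2.1) is equivalent to

$$\gamma(Q,\mathcal G)\le\max_i(QH_i^2)^{1/2}\quad\text{for all finitely supported measures }Q.\tag{4.2}$$

**LEMMA 4.3.** *We have $\Gamma(\mathcal G)=\limsup_{Q\to P}\gamma(Q,\mathcal G)$. If $b(\mathcal G)<1/4$, then, for a universal constant $K$,*
$$\Gamma(\mathcal G)\le Kb(\mathcal G)/c+\|P\|_{\mathcal G}.$$

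PROOF. By (4.2), the upper limit is at most $\Gamma(\mathcal G)$. Conversely, $\Lambda=\gamma(\cdot,\mathcal G)^2$ is homogeneous, and it is nondecreasing by Jensen's inequality. If $\Lambda\le a$ on a neighborhood, Lemma 4.2(b) gives (4.2) with the functions
$$H_A^2\equiv(1+\tau)\,a\,h1_A/P(h1_A),\qquad A\in\mathcal A,$$
set equal to $\infty$ on $\{h=\infty\}$. Since $PH_A^2=(1+\tau)a$, the first claim follows.

Now let $b(\mathcal G)<b'<1/4$. On some neighborhood $U$, Markov's inequality bounds the median of $c\|G_Q\|_{\mathcal G}$ by $3b'$. Medians and means of Gaussian norms are comparable [Ledoux and Talagrand (1991), Section 3.1]. Hence $E\|G_Q\|_{\mathcal G}\le a\equiv K'b'/c$ on $U$, with $K'$ universal.

The set $U$ is convex. So for finitely supported $Q,Q'\in U$ and $f\in\mathcal G$,
$$|Qf-Q'f|\le2\big(\operatorname{Var}_{(Q+Q')/2}f\big)^{1/2}\le2\sqrt{\pi/2}\;a.$$
By the strong law, $Q'f$ can be taken arbitrarily close to $Pf$. Consequently, on $U$,
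$$\gamma(Q,\mathcal G)\le E\|G_Q\|_{\mathcal G}+\sqrt{2/\pi}\,\|Q\|_{\mathcal G}\le3a+\|P\|_{\mathcal G}.\qquad\square$$

We turn to the weights. Given their unordered values, the $W_{nj}-1$ form a uniformly permuted vector $w$ with sum zero. Every subsequence has a further subsequence along which W2 and W3 hold almost surely. To prove weak convergence for deterministic data, we may therefore assume that $w$ is deterministic, with

$$n^{-1}\sum_jw_j^2\to c^2,\qquad n^{-1}\max_jw_j^2\to0.\tag{4.3}$$

The following use of Hájek's theorem is due to Mason and Newton (1992).

**LEMMA 4.4.** *Let $x_n\in\mathbf X^n$, and let $Q$ be a probability measure. Suppose that, for all $f,g$ in a finite subclass of $L_2(Q)$,*
$$Q_{x_n}f\to Qf,\qquad Q_{x_n}fg\to Qfg,\qquad\lim_{t\to\infty}\limsup_nQ_{x_n}(f^2-t)^+=0.$$
*Then $\hat{\mathbb X}_n^{x_n}\Rightarrow cG_Q$ on this subclass.*

PROOF. For $f$ in the linear span, put $a_j\equiv f(x_{nj})-Q_{x_n}f$. Uniform integrability and (4.3) give $n^{-1}\max_ja_j^2\to0$ and
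$$n^{-2}\sum_{i,j}w_i^2a_j^2\,1_{\{|w_ia_j|>\tau\sqrt n\}}\to0\quad\text{for all }\tau>0.$$
The variance of $\hat{\mathbb X}_n^{x_n}f$ tends to $c^2\operatorname{Var}_Qf$. If this limit is zero there is nothing more to prove. Otherwise these are the conditions for asymptotic normality in Hájek (1961), Theorem 4.1. □

A standard pairing argument compares permuted sums with Gaussian sums.

**LEMMA 4.5.** *Let $\sum_jw_j=0$, let $z_1,\dots,z_n$ lie in a seminormed space, and let $R$ be a uniform random permutation, independent of the $g_j$. Then*
$$E\Big\|\sum_jw_jz_{R(j)}\Big\|\le6E\Big\|\sum_jg_jw_jz_{R(j)}\Big\|.$$

PROOF. Let $\sigma$ be an independent uniform pairing of $\{1,\dots,n\}$, with one fixed point if $n$ is odd. Then $E(w_j-w_{\sigma(j)})=\kappa w_j$, where $\kappa=n/(n-1)$ for even $n$ and $\kappa=1$ for odd $n$. By Jensen's inequality, the left side is at most
$$E\Big\|\sum_{j<\sigma(j)}(w_j-w_{\sigma(j)})(z_{R(j)}-z_{R\sigma(j)})\Big\|.$$
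Swapping the values of $R$ within pairs preserves its law, so independent signs $\varepsilon_j$ may be inserted. Expand the product into four sums. Given $\sigma$, each is distributed as a partial sum of $\sum_j\varepsilon_jw_jz_{R(j)}$, and so has no larger expected norm. Replacing signs by Gaussian variables costs a factor $\sqrt{\pi/2}$, and $4\sqrt{\pi/2}<6$. □

The last lemma inserts the samples of Lemma 4.1 into a given ergodic system. Let $\Psi$ be the complete metric space of maps $\psi$ with law $P$, under the distance $E\,d(\psi,\psi')$.

**LEMMA 4.6.** *Fix an ergodic system and weights satisfying W1–W3, and let the functions in $\mathcal G$ be continuous. For $\psi$ in a residual subset of $\Psi$, the coding $X_j=\psi\circ T^j$ satisfies*
$$\limsup_{n\to\infty}E\big(\|\hat{\mathbb X}_n\|_{\mathcal G}\wedge1\big)\ge b(\mathcal G).$$

PROOF. Put $\phi_n(x)\equiv E(\|\hat{\mathbb X}_n^x\|_{\mathcal G}\wedge1)$ and $\phi(Q)\equiv E(c\|G_Q\|_{\mathcal G}\wedge1)$. By Fatou's lemma, $\phi_n(x)$ and $\phi(Q_x)$ are lower semicontinuous in $x$. Thus, for $0<a<b(\mathcal G)$ and $k\ge1$, the set
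$$\{\psi:E\phi_n(X_1,\dots,X_n)>a\text{ for some }n\ge k\}$$
is open. It suffices to show that it is dense. Fix $\psi\in\Psi$, a number $a'\in(a,b(\mathcal G))$ and a small $\eta>0$.

The sets $O_m\equiv\{x\in\mathbf X^m:\phi(Q_x)>a'\}$ satisfy the hypothesis of Lemma 4.1. Indeed, masses can be approximated by rationals, and repeating a sample does not change its empirical measure. We obtain $\xi$ with
$$EQ_\xi=P,\qquad E\rho(Q_\xi,P)\le2\eta,\qquad E\phi(Q_\xi)>(1-\eta)a'.$$
By repetition we may give $\xi$ a fixed length $m$. By the ergodic theorem we may take $m$ so large that $E\Delta<\eta$, where
$$\Delta\equiv\rho\Big(\frac1m\sum_{i=0}^{m-1}\delta_{\psi\circ T^i},\,P\Big).$$

For $x\in\mathbf X^m$, let $\phi_n^-(x)$ be the minimum of $\phi_n$ over samples of size $n$ made of $N_j$ copies of $x_j$, with $|N_j-n/m|\le2$ for all $j$. Lemma 4.4, applied to finite subclasses, gives $\liminf_n\phi_n^-(x)\ge\phi(Q_x)$. By Fatou's lemma we can fix $n\ge k$ with $E\phi_n^-(\xi)>(1-\eta)a'$.

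Let $M$ be a multiple of $m$ with $M\ge2(n\vee m)/\eta$. Rokhlin's lemma gives disjoint sets $T^iB_0$, $0\le i<M+m$, of total probability at least $1-\eta/2$. Averaging over $0\le r<m$ shows that, for some such $r$,
$$m\sum_{0\le l<M/m}\int_{T^{r+lm}B_0}\Delta<\eta.\tag{4.4}$$
Choose $B\subset T^rB_0$ with $M\Pr(B)=1-\eta$, and realize $\xi$ as a function on the nonatomic space $(B,\Pr(\cdot\mid B))$.

For $\omega\in B$, divide the orbit segment $\omega,T\omega,\dots,T^{M-1}\omega$ into consecutive runs of length $m$. On each run, let $\psi'$ take the values $\xi_1(\omega),\dots,\xi_m(\omega)$, in the first order that best matches the values of $\psi$ in the sense of (4.1). Given the tower $\bigcup_{i<M}T^iB$, the law of $\psi'$ is then $EQ_\xi=P$. Off the tower, define $\psi'$ in any way with conditional law $P$. Then $\psi'\in\Psi$, and (4.1) and (4.4) give
$$E\,d(\psi,\psi')\le\eta+E\rho(Q_\xi,P)+\eta\le4\eta.$$

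Any $n$ consecutive points of an orbit segment use each coordinate of $\xi(\omega)$ between $n/m-2$ and $n/m+2$ times. The coding by $\psi'$ therefore satisfies
$$E\phi_n(X_1',\dots,X_n')\ge(1-\eta)(1-n/M)\,E\phi_n^-(\xi)\ge(1-\eta)^3a'.$$
This exceeds $a$ when $\eta$ is small. □

## 5. Proofs for Sections 2 and 3

**PROOF OF THEOREM 2.1.** Clearly (i) implies (ii), and (iv) implies (i) by Birkhoff's theorem.

*(ii) implies (iii).* Since $G_P$ is tight and $\|P\|_{\mathcal F}<\infty$, the class is totally bounded in $L_2(P)$, and
$$\varepsilon(\delta)\equiv E\big(c\|G_P\|_{\mathcal F_\delta}\wedge1\big)\to0\quad\text{as }\delta\to0.$$
For every coding, $E(\|\hat{\mathbb X}_n\|_{\mathcal F_\delta}\wedge1)\to\varepsilon(\delta)$. Lemma 4.6 and Baire's theorem give $b(\mathcal F_\delta)\le\varepsilon(\delta)$. For small $\delta$, Lemma 4.3 then gives $\Gamma(\mathcal F_\delta)\le K\varepsilon(\delta)/c+\delta$.

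*(v) implies (iii).* Take $c=1$ and fix $\delta$. Choose finitely supported $Q_k$ that obey $\mathcal H$ and satisfy $E(\|G_{Q_k}\|_{\mathcal F_\delta}\wedge1)\ge b(\mathcal F_\delta)-1/k$. By the multinomial limit theorem, there are increasing $n_k$ such that the same bound, with $2/k$ in place of $1/k$, holds for the empirical process of $n_k$ observations from $Q_k$. Apply (v) with $P_{n_k}=Q_k$ and $P_n=P$ for all other $n$. Again $G_P$ is tight and $b(\mathcal F_\delta)\le\varepsilon(\delta)$, and we conclude as before.

*(iii) implies (iv).* If $\mathcal F^0$ is a finite $\delta$-net, then
$$\gamma(Q,\mathcal F)\le\gamma(Q,\mathcal F_\delta)+\sum_{f\in\mathcal F^0}\|f\|_{Q,2}.$$
Hence $\Gamma(\mathcal F)<\infty$. Summing the squares of a family in (2.1) produces an $H\in L_2(P)$ satisfying (2.2). Taking $n=1$ there shows that $2H$ is an envelope.

For each $k$, choose $\delta_k$ and a finite family $(H_{ki})_i$ satisfying (2.1) for $\mathcal F_{\delta_k}$, with $\|H_{ki}\|_{P,2}\le1/k$. Let $\mathcal H$ consist of the functions $(h-t)^+$, where $t=0,1,2,\dots$ and $h$ is one of
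$$H^2,\qquad H_{ki}^2,\qquad f^\pm,\qquad(fg)^\pm\qquad(f,g\in\mathcal F).$$
Suppose that the $Q_{x_n}$ obey $\mathcal H$, and assume (4.3). Lemma 4.4 gives finite-dimensional convergence.

For $h\in\mathcal H$, put $V_n(h)\equiv n^{-1}\sum_jw_j^2h(x_{n,R(j)})$. Then $EV_n(h\wedge t)\to c^2P(h\wedge t)$ and $EV_n((h-t)^+)\to c^2P(h-t)^+$, while
$$\operatorname{Var}V_n(h\wedge t)\le\frac{t^2}{n(n-1)}\sum_jw_j^4\to0.$$
It follows that
$$V_n(h)\to c^2Ph\quad\text{in }L_1.\tag{5.1}$$
By Lemma 4.5, (4.2) and (5.1),
$$\limsup_nE\|\hat{\mathbb X}_n^{x_n}\|_{\mathcal F_{\delta_k}}\le6\limsup_nE\max_iV_n(H_{ki}^2)^{1/2}\le6c/k.$$
This is asymptotic equicontinuity. Together with total boundedness it gives weak convergence to a tight limit [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.7].

*(iii) implies (v).* Use the same $\mathcal H$. For large $n$ the envelope is $P_n$-integrable, so the process takes values in $l^\infty(\mathcal F)$. Lindeberg's theorem gives finite-dimensional convergence. Truncation gives $n^{-1}\sum_jh(Y_{nj})\to Ph$ in $L_1$ for $h\in\mathcal H$. By symmetrization and (2.1), the upper limit of the expected $\mathcal F_{\delta_k}$-norm is at most $2\sqrt{\pi/2}/k$. □

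**PROOF OF THEOREM 2.2.** Clearly (ii) implies (i).

Assume (i). By Baire's theorem, one $\psi$ satisfies the conclusion of Lemma 4.6 for all the classes $\mathcal F/t$, $t=1,2,\dots$. Boundedness in probability for this coding gives $b(\mathcal F/t)<1/4$ for some $t$. Lemma 4.3 then gives $\Gamma(\mathcal F)<\infty$, and (iii) follows with $H^2=\sum_iH_i^2$.

Assume (iii), and condition on the unordered weights. Lemma 4.5, (4.2) and Jensen's inequality bound the conditional expectation of $\|\hat{\mathbb X}_n\|_{\mathcal F}$ by
$$6\Big(n^{-1}\sum_jw_j^2\Big)^{1/2}\|H\|_{P,2}.$$
This uses only the marginal laws of the data, so (ii) follows from W2.

The last assertion was shown in the preceding proof. □

**PROOF OF COROLLARY 2.1.** (a) Replacing $H$ by $2H+1$ in (2.2) makes it a positive envelope. Apply Sudakov's minoration to $\gamma(Q,\mathcal F)\le\|H\|_{Q,2}$.

(b) Put $\mathcal G\equiv\mathcal F/H$. By Sudakov's minoration, the $L_2(Q)$ packing numbers of $\mathcal G$ are bounded uniformly over finitely supported $Q$. By sampling, they are finite for every $Q$. Taking $\nu\equiv H^2P/PH^2$ shows that $\mathcal F$ is totally bounded in $L_2(P)$.

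We use the following part of van Handel's (2013) theorem. If a countable, uniformly bounded class on a standard Borel space is totally bounded in $L_1(Q)$ for every law $Q$, then its $L_1(Q)$ bracketing numbers are finite for every $Q$.

So $\mathcal G$, and hence the class of its squared differences, has finite $L_1(\nu)$ bracketing numbers. The brackets of the latter class can be taken with values in $[0,4]$. Multiplied by $H^2$, they are test functions. Therefore
$$\limsup_{Q\to P}\ \sup_{f,g\in\mathcal F}\big|Q(f-g)^2-P(f-g)^2\big|=0.$$
For $Q$ near $P$, every member of $\mathcal F_\delta$ thus has $L_2(Q)$-norm less than $2\delta$. With $Q'\equiv H^2Q/QH^2$,
$$\gamma(Q,\mathcal F_\delta)=\|H\|_{Q,2}\,\gamma(Q',\mathcal F_\delta/H)\le\|H\|_{Q,2}\;\omega\big(2\delta/\|H\|_{Q,2}\big).$$
Lemma 4.3 now gives $\Gamma(\mathcal F_\delta)\to0$. The final statement is Dudley's entropy bound, applied after the same change of measure. □

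**PROOF OF COROLLARY 2.2.** Assume (2.2), with $H\ge1$. If $S\subset\{H<\infty\}$ is finite and shattered, then (4.2) with $Q=\sum_{x\in S}H(x)^{-4}\delta_x$ gives
$$(2\pi)^{-1/2}\sum_{x\in S}H(x)^{-2}\le\Big(\sum_{x\in S}H(x)^{-2}\Big)^{1/2}.$$
So (2.3) holds with $D=\sqrt{2\pi}\,H$. In particular, $\mathcal F1_{\{H\le t\}}$ is a VC class for each $t$, and Corollary 2.1(b) applies to it. It follows that $\mathcal F$ is totally bounded. By Lemma 4.3 and (2.2),
$$\Gamma(\mathcal F_\delta)\le\Gamma\big((\mathcal F1_{\{H\le t\}})_\delta\big)+2\|H1_{\{H>t\}}\|_{P,2}.$$
Letting $\delta\to0$ and then $t\to\infty$ gives condition (iii) of Theorem 2.1.

For the last statement we may assume $D\ge1$. Put $A_k\equiv\{2^k\le D<2^{k+1}\}$ and $\beta_k\equiv2^kP(A_k)^{1/2}$, so that $\beta\equiv\sum_{k\ge0}\beta_k<\infty$. On $A_k$ the VC dimension is at most $4^{k+1}$. The entropy bound for VC classes and the Cauchy–Schwarz inequality give, for $Q$ supported on the nonnull $A_k$,
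$$\gamma(Q,\mathcal F)\le K\sum_k2^kQ(A_k)^{1/2}\le\|H\|_{Q,2},\qquad H^2\equiv K^2\beta\sum_{k:\beta_k>0}\frac{4^k}{\beta_k}1_{A_k}.$$
Set $H=\infty$ elsewhere. Since $PH^2=K^2\beta^2$, (2.2) holds. □

**PROOF OF THEOREM 2.3.** By Birkhoff's theorem, $\mathbb P_n$ almost surely lies eventually in any given neighborhood. Countably many neighborhoods suffice to approach $\Phi^*$. This proves the inequality, and it supplies the family $\mathcal H$ when $\Phi^*=0$. Conversely, the existence of $\mathcal H$ gives almost sure convergence, again by Birkhoff's theorem. It remains to prove the statement about equality.

The set $\mathcal M$ of stationary laws on $\mathbf X^{\mathbb Z}$ with marginal $P$ is compact and metrizable, by Prokhorov's theorem. Its ergodic members form a $G_\delta$ set. Indeed, with $\theta$ the shift, they are characterized by
$$\inf_nE\Big|\frac1n\sum_{j\le n}u\circ\theta^j-Eu\Big|=0$$
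for $u$ in a suitable countable family of bounded continuous functions. They are also dense: given $\mu\in\mathcal M$, concatenate independent segments of length $L$ from $\mu$, apply a uniform random shift, and let $L\to\infty$.

For $a<\Phi^*$ and $k\ge1$, the set
$$\mathcal M_{a,k}\equiv\big\{\mu\in\mathcal M:\mu\big(\Phi_m(X_1,\dots,X_m)>a\text{ for some }m\ge k\big)>1-2^{-k}\big\}$$
is open. To show that it is dense, let $Y$ have an ergodic law $\mu\in\mathcal M$. Apply Lemma 4.1 to $O_m=\{\Phi_m>a\}$, with $\eta<2^{-k}$ and minimal length $l\ge k$, and take $\xi$ independent of $Y$.

Write $m=m(\xi)$. Reorder $\xi$ to match $(Y_1,\dots,Y_m)$ as in (4.1), and extend it periodically. Given everything else, let $V$ be uniform on $\{0,\dots,m-1\}$, and put $X_j\equiv\xi_{j+V}$. Then $X$ is stationary with marginal $EQ_\xi=P$. Its first $m$ terms are a rearrangement of $\xi$, so its law lies in $\mathcal M_{a,k}$. The sequence $(Y_{j+V})$ has law $\mu$, and for $j\ge1$,
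$$E\,d(X_j,Y_{j+V})\le2\eta+\sup_{i\ge l}E\rho\big(Q_{(Y_1,\dots,Y_i)},P\big)+j/l.$$
The right side tends to zero as $\eta\to0$ and $l\to\infty$. This proves density.

Take $a_k<\Phi^*$ with $a_k\to\Phi^*$. The ergodic laws in $\bigcap_k\mathcal M_{a_k,k}$ form a residual, hence nonempty, set. Under each of them the Borel–Cantelli lemma gives $\limsup_n\Phi_n\ge\Phi^*$ almost surely. □

We finish with the calculations for Section 3.

**EXAMPLE 3.1.** For the sampling weights, the average in W2 equals 1, and the square of the quantity in W3 is at most $1/(s\wedge(n-s))$. Apply the proof of (5.1) with $w_j^2=(n/s)1_{\{j\le s\}}$. It shows that, for almost every population, $\mathbb P_Sh\to Ph$ in probability for all $h\in\mathcal H$. Theorem 2.1(iv), applied along almost surely convergent subsequences, gives the claim about bootstrapping $S$. For the regression weights, W2 and W3 follow from the finite variance.

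**EXAMPLE 3.2.** If $D\in L_2(P)$, some set $\{D\le t\}$ has positive area. By Fubini's theorem it contains infinitely many points of one circle. Convex polygons with rational vertices shatter every finite subset of a circle. This contradicts (2.3).

**EXAMPLE 3.3.** Let $\nu$ be the empirical process of $n$ iid observations from an arbitrary law $Q$. For a group $J$, put $Y_J\equiv\sum_{C\subset J}|\nu(C)|$. Then
$$\|\nu\|_{\mathcal F^k}=2^{-k}\sum_I\max_{J\subset I}Y_J.$$
We have $EY_J\le2^{k/2}Q(J)^{1/2}$, and the Efron–Stein inequality gives $\operatorname{Var}Y_J\le2Q(J)$. The elementary bound
$$E\sup_iY_i\le\sup_iEY_i+\Big(\sum_i\operatorname{Var}Y_i\Big)^{1/2}\tag{5.2}$$
therefore yields
$$E\|\nu\|_{\mathcal F^k}\le\alpha_k(Q)+2^{(1-k)/2},\qquad\alpha_k(Q)\equiv2^{-k/2}\sum_I\max_{J\subset I}Q(J)^{1/2}.$$

The functional $\alpha_k$ is subadditive, and $\alpha_k(Q)\le(Q1)^{1/2}$. If $Q\le tP$, then $\alpha_k(Q)\le t^{1/2}2^{-k/2}$. If $Q$ is carried by a compact null set, only $o(2^k)$ blocks contribute, so $\alpha_k(Q)\to0$. Every law is a sum of measures of these two kinds and a measure of arbitrarily small mass. Hence $\alpha_k(Q)\to0$ for every $Q$.

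Also $\operatorname{Var}\|\nu\|_{\mathcal F^k}\le2\cdot4^{-k}$. By (5.2), $E\sup_{k\ge l}\|\nu\|_{\mathcal F^k}\to0$ as $l\to\infty$, uniformly in $n$. Each $\mathcal F^k$ is finite, so the class is $Q$-Donsker. With $l=1$ the same bounds are uniform in $Q$. Letting $n\to\infty$ bounds $E\|G_Q\|_{\mathcal F}$, and hence $\gamma(Q,\mathcal F)$, by a constant. This is (2.2).

Now choose independently a uniform random group in each block, and a uniform point in each cell of the chosen groups. Let $Q_k$ be the uniform law on these $4^k$ points. Then $EQ_k=P$, and $\operatorname{Var}Q_kh\le2^{-k}\|h\|_\infty^2$ for bounded $h$. By truncation, $Q_k$ lies in any given neighborhood with probability tending to one. But $\gamma(Q_k,\mathcal F^k)=\sqrt{2/\pi}$, and $\mathcal F^k\subset\mathcal F_\delta$ for large $k$. Lemma 4.3 gives $\Gamma(\mathcal F_\delta)\ge\sqrt{2/\pi}$ for every $\delta$.

**EXAMPLE 3.4.** By (5.2),
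$$\gamma(Q,\mathcal E^k)\le\max_JQ(J)^{1/2}+2^{-k/2}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\|Z_Q\|_{\mathcal E^k}\le2^{-k}$. For $k\ge l$, every group lies in a dyadic interval of length $4^{-l}$. Hence (5.2) and Lemma 4.3 give $\Gamma(\bigcup_{k\ge l}\mathcal E^k)\to0$ as $l\to\infty$. The class is a null sequence in $L_2(P)$ whose nonzero members are isolated, so condition (iii) of Theorem 2.1 follows.

Given a positive $H\in L_2(P)$, choose $t$ such that $A\equiv\{1/t\le H\le t\}$ has probability at least $1/2$. For each $k$, some group has $2^{k-1}$ cells that meet $A$. Let $Q$ be uniform on one point of $A$ from each of these cells. The members of $\mathcal E^k/H$ have $L_2(Q)$-norm at most $t2^{-k/2}$, while $\gamma(Q,\mathcal E^k/H)\ge1/(t\sqrt\pi)$. So $\omega(\tau)$ does not tend to zero.

**EXAMPLE 3.5.** In both parts, sufficiency follows from Birkhoff's theorem.

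For necessity in (a), Theorem 2.3 and repetition of samples give a neighborhood in which $\|Q-P\|_{\mathcal F}\le\varepsilon$ for all finitely supported $Q$. Apply Lemma 4.2(a), with small $\tau$, to
$$Q=\sum_AP(h1_A)\,\delta_{x_A}/h(x_A),$$
where the points $x_A\in A$ are arbitrary. This gives $\|Q-P\|_{\mathcal F}\le2\varepsilon$, and hence
$$\sum_AP(h1_A)\operatorname{osc}_A(f/h)\le4\varepsilon\quad\text{for all }f\in\mathcal F.$$
Since $\mathcal F$ is pointwise bounded, the functions $f/h$ are uniformly bounded on each $A$. Round their infima and suprema on the sets $A$ outward to a fine grid, and multiply by $h$. This produces finitely many brackets of size at most $5\varepsilon$.

For necessity in (b), Theorem 2.3 shows that $\Lambda(Q)\equiv(\iint v\,dQ\,dQ)^{1/2}$ is bounded on the finitely supported members of a neighborhood. Lemma 4.2(b) gives $\Lambda(Q)\le C\,Qh$ for some constant $C\ge1$. Taking $Q=\delta_x/h(x)+\delta_y/h(y)$ yields $v(x,y)\le4C^2h(x)h(y)$.
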